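# A Sharp Masking Threshold for the Simplex-Based Proximal Multicategory Support Vector Machine

Claude

*Autonomous unpublished manuscript*

***Abstract*— Linear least squares classifiers can mask a category, that is, never predict it, even when the categories are well separated. The simplex-based proximal multicategory support vector machine (SPMSVM) places least squares in a family of Fisher consistent losses indexed by a weight $\gamma\in[0,1]$. We determine exactly which members of the family can mask. Consider $k\ge4$ equally likely categories with distinct means and a common covariance matrix, in any dimension and without normality. The linear SPMSVM is free of masking on all such distributions if and only if $\frac12<\gamma\le\frac34+\frac1{4(k-3)}$ or $\gamma=1$. For $k=3$ the condition is $\gamma>\frac12$. Thus, for $k\ge5$, masking disappears, returns and disappears again as $\gamma$ grows. We also find the exact threshold at every signal-to-noise ratio, a nearly sharp bound on the number of masked categories, and the corresponding threshold for the rescaled square loss used in deep learning. The proofs represent the decision regions as spherical Voronoi cells. Finally, halving the intercepts of the fit at $\gamma=1$ gives exactly linear discriminant analysis, and no other member of the family can be repaired through its intercepts.**

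***Index Terms*— Least squares, linear discriminant analysis, masking, multicategory classification, Voronoi diagram.**

## I. Introduction

Least squares is among the simplest ways to train a linear classifier. With two categories it recovers the direction of linear discriminant analysis (LDA), as Fisher observed [1]. With three or more it has a well-known defect. If three category means lie on a line, regression of the category indicators on the covariates can fail to predict the middle category anywhere, however small the noise is. This is called masking [2, Sec. 4.2], and it is a standard argument against squared losses in multicategory classification.

Masking by indicator regression was discussed in [3] and studied analytically in [4]. The usual remedies enlarge the feature space or add a step that reproduces LDA. Optimal scoring solves an eigenvalue problem after the regression [3]. The recent method of [5] multiplies the regression coefficients by the inverse of an estimated $k\times k$ matrix. In related work, [6] derived the high-dimensional error of least squares and class-weighted least squares, and [7] connected logit penalties with Fisher's direction. Empty decision regions have also been studied in softmax output layers [8].

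A different way to modify least squares is to weight the score of the true category differently from the other scores. The composite least squares loss [9] does this with a weight $\gamma\in[0,1]$. Fu, Chen and Ye [10] developed it into the simplex-based proximal multicategory support vector machine (SPMSVM). Their family contains the classifier of [11] at $\gamma=0$, indicator regression and simplex least squares [12] at $\gamma=\frac12$, and the quadratic loss of [13] at $\gamma=1$. A similar reweighting is used to train neural networks [14], [15]. The theory in [10] gives Fisher consistency for all $\gamma$ alike, while the experiments there show that $\gamma$ strongly affects linear learning. This leads to a question that, to our knowledge, has not been asked: *for which $\gamma$ can the linear SPMSVM mask a category?*

We answer it for equally likely categories with a common covariance matrix. In this model LDA never masks, so any masking is caused by the loss. The answer is not monotone in $\gamma$. Masking can occur for every $\gamma\le\frac12$, and it is impossible just above $\frac12$. For $k\ge5$ it returns as soon as $\gamma$ exceeds $\frac34+\frac1{4(k-3)}$, and then it strikes outlying categories. At $\gamma=1$ it is impossible again.

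The endpoint $\gamma=1$ has a further property. Its slopes are exactly those of LDA, and its intercepts are exactly twice too large. This extends Fisher's observation to any number of categories with a single fixed quadratic loss.

Section II describes the linear SPMSVM. Section III gives the masking thresholds, and Section IV treats $\gamma=1$. Section V contains two examples, and Section VI concludes. All proofs are in the Appendix.

## II. Linear Proximal Classification

Let $X\in\mathbb R^d$ and $Y\in\{1,\ldots,k\}$, with $k\ge3$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\lambda_{\max}$ for the largest eigenvalue.

### A. The Loss Family

The SPMSVM scores category $j$ by $g_j=\langle f,\mathbf w_j\rangle$, where $f$ takes values in $\mathbb R^{k-1}$ and the $\mathbf w_j$ are the vertices of a centered regular simplex. This is equivalent to using $k$ scores with $\sum_jg_j=0$ [10, Prop. 1]. The loss is

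$$\mathcal L(g,y)=\gamma(\alpha-g_y)^2+(1-\gamma)\sum_{j\ne y}(1+g_j)^2. \tag{1}$$

Throughout we assume $\eta=\gamma\alpha+1-\gamma>0$, which is the condition for Fisher consistency in [10, Th. 1]. The *linear SPMSVM* is the minimizer $g^*$ of $\mathcal E(g)=\mathbb E\,\mathcal L(g(X),Y)$ over affine scores that sum to zero.

*Definition 1:* Category $j$ is *masked* if there is no $x\in\mathbb R^d$ with $g_j^*(x)>g_l^*(x)$ for all $l\ne j$.

It is convenient to reparametrize $\gamma$ by

$$\rho=\frac{2\gamma-1}{k(1-\gamma)+2\gamma-1},\qquad\text{so that}\qquad \gamma=\frac{1+(k-1)\rho}{2+(k-2)\rho}. \tag{2}$$

This map is increasing, and it sends $\gamma=0,\frac12,1$ to $\rho=-\frac1{k-1},0,1$.

### B. The Model and the Fitted Scores

*Assumption 1:* Each category has probability $1/k$. The means $\mu_j=\mathbb E(X\mid Y=j)$ are distinct, and $\mathrm{Cov}(X\mid Y=j)=\Sigma\succ0$ for all $j$.

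We center $X$, so that $\sum_j\mu_j=0$. Unequal category probabilities $\pi_j$ reduce to Assumption 1 when the loss is weighted by $1/(k\pi_y)$. Define

$$B=\frac1k\sum_j\mu_j\mu_j^\top,\qquad \theta=\lambda_{\max}(\Sigma^{-1}B).$$

The number $\theta$ is the largest ratio of between-category to within-category variance over all directions. We call it the signal-to-noise ratio. For $\gamma<1$, let

$$S=\Sigma+(1-\rho)B,\qquad T=\sqrt{1-\rho}\,S^{-1/2},\qquad m_j=T\mu_j .$$

*Proposition 1:* Suppose that Assumption 1 holds and $\gamma<1$. The linear system

$$a_j(1+\rho\|m_j\|^2)=1+\frac\rho k\sum_{l=1}^ka_l\,m_l^\top m_j,\qquad j=1,\ldots,k, \tag{3}$$

has a unique solution. Up to a common positive factor and a common additive function, $g_j^*(x)$ equals $a_j(1+m_j^\top Tx)$.

At $\gamma=\frac12$ all $a_j$ equal one, which is indicator regression. For $\gamma\ne\frac12$, each score is rescaled according to how far its mean lies from the center. The parameter $\alpha$ does not affect the decision regions, as already noted in [10].

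## III. Masking by the Linear SPMSVM

### A. Geometry of the Decision Regions

The classical form of masking extends to the whole lower half of the family.

*Proposition 2:* Suppose that Assumption 1 holds and $\gamma\le\frac12$. If the means are collinear, then the $k-2$ inner categories are masked.

Now let $\frac12<\gamma<1$. Put $p_j=\sqrt\rho\,m_j$ and $\xi=Tx/\sqrt\rho$. The scores become $a_j(1+p_j^\top\xi)$, and (3) reads

$$a_j=\frac{1+p_j^\top\zeta}{1+\|p_j\|^2},\qquad \zeta=\frac1k\sum_la_lp_l. \tag{4}$$

The points $p_j$ are distinct and sum to zero. Their spread is

$$\Lambda:=\lambda_{\max}\Big(\frac1k\sum_jp_jp_j^\top\Big)=\frac{\rho(1-\rho)\theta}{1+(1-\rho)\theta}<\rho<1. \tag{5}$$

*Theorem 1:* Suppose that Assumption 1 holds and $\frac12<\gamma<1$. Let $h_j=2a_j-1$ and $u_j=2a_jp_j-\zeta$. Then

$$h_j^2+\|u_j\|^2=1+\|\zeta\|^2,\qquad j=1,\ldots,k, \tag{6}$$

and $x$ is assigned to the category whose point $(h_j,u_j)$ makes the smallest angle with $(1,\xi)$. No category with $a_j\ge\frac12$ is masked.

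The decision regions are therefore the Voronoi cells of $k$ points on a sphere, of which the inputs see only one hemisphere. Lifting points to a sphere is a classical device in computational geometry [16]. Here the loss performs the lift. Indicator regression leaves the means in a plane, where some lie in the convex hull of others. On a sphere this cannot happen, but an outlying category can be carried so far that its whole cell lies in the hidden hemisphere.

### B. The Sharp Threshold

Define $\Lambda_3=\gamma_3=1$ and, for $k\ge4$,

$$\Lambda_k=\frac{2(k-2)}{k^2-2k-4},\qquad \gamma_k=\frac34+\frac1{4(k-3)}.$$

In particular, $\Lambda_4=\gamma_4=1$. The next two theorems are our main results.

*Theorem 2:* Fix $k\ge3$, $\gamma\in(\frac12,1)$ and $\theta>0$, and let $\Lambda$ be given by (5).

1. If $\Lambda\le\Lambda_k$, then no category is masked for any distribution, in any dimension, that satisfies Assumption 1 with signal-to-noise ratio $\theta$.
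2. If $\Lambda>\Lambda_k$, then a category is masked for some univariate Gaussian model that satisfies Assumption 1 with signal-to-noise ratio $\theta$.

*Theorem 3:* The linear SPMSVM is free of masking for all distributions satisfying Assumption 1 if and only if

$$\gamma\in\big(\tfrac12,\gamma_k\big]\cup\{1\}.$$

For every other $\gamma$, there are fixed means on the real line for which a category is masked at all sufficiently small variances.

The weights that are safe for every $k$ thus form the set $(\frac12,\frac34]\cup\{1\}$. The return of masking does not require a strong signal. For $k=10$ and $\gamma=0.9$, Theorem 2 shows that masking is possible exactly when $\theta>1.62$.

The difficulty in Theorem 2 is the vector $\zeta$. It comes from the sum-to-zero constraint and couples all categories nonlinearly. The proof controls it through two moment identities and shows that extra dimensions do not make masking easier. The threshold is approached by two nearly coincident categories on one side of the origin and $k-2$ on the other.

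*Remark 1:* A ridge penalty on the slopes only replaces $\Sigma$ by $\Sigma+\lambda'I$, for some $\lambda'\ge0$, in the objective (9) below. Hence the safe weights of Theorem 3 remain safe for every such penalty.

*Remark 2:* The coefficients of the empirical risk minimizer are continuous functions of the sample moments, so they converge almost surely to those of $g^*$. An unmasked category is therefore almost surely unmasked for all large samples. The masking in part 2 of Theorem 2 also persists, because it is established by strict inequalities between coefficients.

### C. The Number of Masked Categories

By Proposition 2, a weight $\gamma\le\frac12$ can mask all but two categories. Above $\frac12$, the number of masked categories has a bound that does not depend on $k$.

*Theorem 4:* Suppose that Assumption 1 holds and $\frac12<\gamma<1$. Let $r=\operatorname{rank}B$ and $\tau=(2\gamma-1)/(1-\gamma)$. Then fewer than $r\tau$ categories are masked. Conversely, for fixed $\gamma$ and $r$ and all large $k$, some such distribution has at least $r(\tau-2)$ masked categories.

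### D. The Rescaled Square Loss

The rescaled square loss of [14], [15] is

$$\kappa(g_y-M)^2+\sum_{j\ne y}g_j^2,\qquad \kappa,M>0, \tag{7}$$

with no constraint on the scores. The same geometry applies to it with $\zeta=0$.

*Theorem 5:* The affine minimizer of the risk under (7) is free of masking for all distributions satisfying Assumption 1 if and only if $\kappa>1$ and $(k-4)\kappa\le3k-4$.

For $k\ge5$, this range is $1<\kappa\le3+\frac8{k-4}$. On the comparable scale $\kappa=\gamma/(1-\gamma)$, the interval in Theorem 3 is $1<\kappa\le3+\frac4{k-4}$.

### E. Comparison With Existing Results

Table I lists the consequences for published losses. The masking analyses that we know of, [2]–[4], concern its second row.

TABLE I
MASKING BY LINEAR CLASSIFIERS UNDER ASSUMPTION 1

| Loss | Weight | Can mask | Source |
|---|---|---|---|
| [9]–[11] | $0\le\gamma<\frac12$ | Yes | Proposition 2 |
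| Indicator regression, [12] | $\gamma=\frac12$ | Yes | [2]–[4] |
| [9], [10] | $\frac12<\gamma\le\gamma_k$ | No | Theorem 3 |
| [9], [10] | $\gamma_k<\gamma<1$ | Yes | Theorem 3 |
| [13] | $\gamma=1$ | No | Theorem 6 |
| [14], [15] | $\kappa>1$ | Iff $(k-4)\kappa>3k-4$ | Theorem 5 |

## IV. Connection With Linear Discriminant Analysis

The weight $\gamma=1$ can be solved explicitly.

*Theorem 6:* Suppose that Assumption 1 holds and $\gamma=1$. Let $J=\mathrm{Tr}(\Sigma^{-1}B)$. Then $\mathcal E(g^*)=\alpha^2/(1+J)$ and

$$g_j^*(x)=\frac{\alpha}{1+J}\big(\mu_j^\top\Sigma^{-1}x-\mu_j^\top\Sigma^{-1}\mu_j+J\big). \tag{8}$$

Consequently no category is masked, and $x\mapsto\operatorname{argmax}_jg_j^*(2x)$ is the LDA rule. If the categories are Gaussian, this is the Bayes rule, and

$$\Pr(Y=j\mid X=x)=\frac{\exp\{\alpha g_j^*(2x)/(2\mathcal E(g^*))\}}{\sum_l\exp\{\alpha g_l^*(2x)/(2\mathcal E(g^*))\}}.$$

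Evaluating the scores at $2x$ gives the same rule as halving their intercepts in centered coordinates. The corrections in [3] and [5] involve a matrix that depends on the distribution, whereas this one is the constant $\frac12$. The identity holds at the population level, and the empirical fit need not coincide with sample LDA.

No other weight allows a correction of this kind.

*Theorem 7:* For every $k\ge3$ and $\gamma<1$, there is a bivariate Gaussian model satisfying Assumption 1 in which no choice of intercepts, combined with the slopes of $g^*$, gives the Bayes rule.

## V. Numerical Illustrations

Both examples are population calculations from (3) and (8).

*Example 1:* Take three categories on the line with means $-\mu,0,\mu$, where $\mu>0$, and any common variance. This is the textbook example of masking. For $\gamma>\frac12$, the middle category is predicted exactly on

$$|x|<\rho\mu=\frac{2\gamma-1}{2-\gamma}\,\mu .$$

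The region opens as $\gamma$ passes $\frac12$. For Gaussian categories it equals the Bayes region at $\gamma=\frac45$, whatever the variance. At $\gamma=1$ it is twice as wide as the Bayes region.

*Example 2:* Take ten categories with means $\pm1,\pm3,\ldots,\pm9$ and unit variance. For $\frac12<\gamma<1$, symmetry gives $\zeta=0$ and $a_j=1/(1+c\mu_j^2)$, where $c=\rho(1-\rho)/(34-33\rho)$. The category at $9$ always has a smaller intercept than the one at $7$. Its slope is also no larger exactly when $63c\ge1$, that is, when $63\rho^2-96\rho+34\le0$. Table II shows the outcome.

TABLE II
MASKED CATEGORIES IN EXAMPLE 2 (INTERIOR THRESHOLDS ROUNDED)

| $\gamma$ | $[0,0.5]$ | $(0.5,0.932)$ | $[0.932,0.996]$ | $(0.996,1]$ |
|---|---|---|---|---|
| Masked means | $\pm1,\pm3,\pm5,\pm7$ | None | $\pm9$ | None |

## VI. Conclusion

Whether a squared loss masks depends on the weight given to the true category. For balanced categories with a common covariance matrix, we have found the safe weights of the SPMSVM exactly, for every number of categories and every signal-to-noise ratio. Ordinary least squares lies on the boundary of the safe set.

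A nonempty decision region is only a minimal requirement. As Example 1 shows, the region can be too small or too large. The only general optimality statement proved here is for $\gamma=1$ with halved intercepts. We have not determined the masking threshold for unequal covariance matrices, or the finite-sample efficiency of the corrected rule relative to sample LDA.

## Appendix
## Technical Proofs

We write $N=k-2$ throughout.

*Lemma 1:* If real numbers $t_1,\ldots,t_k$ sum to zero, then

$$\sum_jt_j^2\ge\frac k{k-1}t_1^2\qquad\text{and}\qquad\sum_jt_j^2\ge\frac k{2N}(t_1+t_2)^2 .$$

*Proof of Lemma 1:* If the first $i$ numbers have sum $\sigma$, the others have sum $-\sigma$. The Cauchy–Schwarz inequality gives $\sum_jt_j^2\ge\sigma^2/i+\sigma^2/(k-i)$. Take $i=1$ and $i=2$. □

*Proof of Proposition 1:* Since $\Sigma\succ0$, the risk is a strictly convex quadratic function of the coefficients. For scores that sum to zero,

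$$\mathcal L(g,y)=(1-\gamma)\sum_jg_j^2+(2\gamma-1)g_y^2-2\eta g_y+\text{Constant}.$$

Let $D=k(1-\gamma)+2\gamma-1>0$. Write $g_j(x)=(\eta/D)(c_j+\beta_j^\top x)$ and $t_j=c_j+\beta_j^\top\mu_j$. Up to a positive factor and an additive constant, the risk is

$$\sum_j\big\{(1-\rho)c_j^2+\beta_j^\top S\beta_j+\rho t_j^2-2t_j\big\}. \tag{9}$$

Put $\tilde a_j=1-\rho t_j$. At the minimum subject to $\sum_jc_j=0$ and $\sum_j\beta_j=0$, neither $(1-\rho)c_j-\tilde a_j$ nor $S\beta_j-\tilde a_j\mu_j$ depends on $j$. Summing over $j$ identifies their values and gives

$$(1-\rho)(c_j+\beta_j^\top x)=\tilde a_j(1+m_j^\top Tx)-\frac1k\sum_l\tilde a_l(1+m_l^\top Tx). \tag{10}$$

Set $x=\mu_j$, multiply by $\rho$, and use $\rho t_j=1-\tilde a_j$. This yields $K\tilde a=C\mathbf 1$, where

$$K_{jl}=(1+\rho\|m_j\|^2)\,\mathbb 1(j=l)-\frac\rho km_j^\top m_l,\qquad C=1-\rho+\frac\rho k\mathbf 1^\top\tilde a .$$

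System (3) is $Ka=\mathbf 1$. It remains to show that $K\succ0$ and $C>0$.

The matrix $\frac1k\sum_jm_jm_j^\top=TBT$ has the same eigenvalues as $(1-\rho)S^{-1}B$. The largest is $(1-\rho)\theta/\{1+(1-\rho)\theta\}<1$, which also proves (5). Lemma 1, applied to projections on the direction of $m_j$, gives $\|m_j\|^2<k-1$. For $v\in\mathbb R^k$,

$$v^\top Kv=\|v\|^2+\rho\Big\{\sum_jv_j^2\|m_j\|^2-\frac1k\Big\|\sum_jv_jm_j\Big\|^2\Big\}.$$

For $v\ne0$, the term in braces lies in $[0,(k-1)\|v\|^2)$. Since $\rho\ge-1/(k-1)$, we have $K\succ0$. If $\rho\ge0$, we also have $K\succeq I$.

Hence $\tilde a=Ca$ and $C(1-\rho\omega)=1-\rho$, where $\omega=\mathbf 1^\top K^{-1}\mathbf 1/k>0$. Because $\omega\le1$ when $\rho\ge0$, we have $1-\rho\omega>0$ in all cases. Thus $C>0$, and (10) gives the claim. □

*Proof of Proposition 2:* If $\rho=0$, the score $1+m_j^\top Tx$ is affine in $m_j$, so an inner category is never the unique maximizer.

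Let $\rho<0$. Write $\sqrt{-\rho}\,m_j=p_je$, with a unit vector $e$ and scalars $p_j$. The bound $\|m_j\|^2<k-1$ gives $|p_j|<1$. By (3), $a_j=(1-p_j\zeta)/(1-p_j^2)$, where $\zeta=\frac1k\sum_la_lp_l$. Therefore

$$0=\sum_j(a_jp_j-\zeta)=\sum_j\frac{p_j-\zeta}{1-p_j^2}.$$

So $\zeta$ is a weighted average of the $p_j$, and $|\zeta|<1$. With $\xi=e^\top Tx/\sqrt{-\rho}$, the score of category $j$ is the value at $p=p_j$ of

$$\frac{(1-p\zeta)(1+p\xi)}{1-p^2}=\zeta\xi+\frac{(1-\zeta)(1+\xi)}{2(1-p)}+\frac{(1+\zeta)(1-\xi)}{2(1+p)} .$$

On $(-1,1)$, this function of $p$ is convex if $|\xi|\le1$ and monotone otherwise. In both cases its maximum over the $p_j$ is attained at the smallest or the largest of them. □

*Proof of Theorem 1:* By (4),

$$h_j^2+\|u_j\|^2=4a_j\big\{a_j(1+\|p_j\|^2)-1-p_j^\top\zeta\big\}+1+\|\zeta\|^2=1+\|\zeta\|^2 .$$

Moreover, $2a_j(1+p_j^\top\xi)=h_j+u_j^\top\xi+(1+\zeta^\top\xi)$. The classifier therefore maximizes $h_j+u_j^\top\xi$, which by (6) amounts to minimizing the angle.

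Suppose that $h_j\ge0$. Since $p_j=(u_j+\zeta)/(1+h_j)$, no other category has the same point on the sphere. Thus $h_jh_l+u_j^\top u_l$ is uniquely maximized at $l=j$. The same holds for $(h_j+\epsilon)h_l+u_j^\top u_l$ when $\epsilon>0$ is small. So category $j$ is the unique maximizer at $\xi=u_j/(h_j+\epsilon)$. □

*Lemma 2:* In the setting of Theorem 1,

$$\sum_j\big(h_j^2+4\|a_jp_j-\zeta\|^2\big)=k,\qquad\sum_jh_jp_j=2k\zeta,\qquad\|\zeta\|\le\tfrac12\sqrt\Lambda. \tag{11}$$

*Proof of Lemma 2:* By (4), the $u_j$ have mean $\zeta$. Hence $\sum_j\|u_j-\zeta\|^2=\sum_j\|u_j\|^2-k\|\zeta\|^2$. Since $u_j-\zeta=2(a_jp_j-\zeta)$, summing (6) gives the first identity. The second follows from (4) and $\sum_jp_j=0$. Project the second identity on the direction of $\zeta$ and use $\sum_jh_j^2\le k$. The Cauchy–Schwarz inequality gives $2k\|\zeta\|\le\sqrt k\sqrt{k\Lambda}$. □

*Proof of Theorem 2, part 1:* Assume $\Lambda\le\Lambda_k$, and recall that $\Lambda<1$. Suppose, for a contradiction, that category 1 is masked.

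*Step 1: all $a_j$ are positive.* Lemma 1 gives $\|p_j\|^2\le(k-1)\Lambda$, so $|p_j^\top\zeta|\le\frac12\Lambda\sqrt{k-1}$ by (11). For $k\le5$ this is less than one because $\Lambda<1$. For $k\ge6$ it is less than one because $\Lambda_k\le2/(k-2)$. By (4), $a_j>0$ for all $j$.

*Step 2: a second outlying category.* Theorem 1 gives $0<a_1<\frac12$. Hence $-1<h_1<0$, and $u_1\ne0$ by (6). Let $e=u_1/\|u_1\|$. Category 1 is not the unique maximizer at $\xi=te$ for any large $t$. So some other category, say category 2, has $u_2^\top e\ge u_1^\top e=\|u_1\|$. Then $|h_2|\le|h_1|$ by (6), and thus $a_2\le1-a_1$.

Define the projections

$$r_j=p_j^\top e,\qquad z=\zeta^\top e,\qquad s_j=a_jr_j,\qquad b_j=s_j-z .$$

Since $u_j^\top e=s_j+b_j=2s_j-z$, we have $s_2\ge s_1$ and $b_2\ge b_1$. By (6),

$$4s_1b_1=\|u_1\|^2-z^2\ge1-h_1^2=4a_1(1-a_1)>0 .$$

As $s_1+b_1=\|u_1\|>0$, both $s_1$ and $b_1$ are positive. Put $q=(r_1+r_2)/2$. Then

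$$2q=\frac{s_1}{a_1}+\frac{s_2}{a_2}\ge\frac{s_1}{a_1}+\frac{s_1}{1-a_1}=\frac{s_1}{a_1(1-a_1)} .$$

The last two displays and $a_1(1-a_1)<\frac14$ give

$$q>0,\qquad s_1<\frac q2,\qquad b_2\ge b_1\ge\frac1{2q}. \tag{12}$$

*Step 3: two moment bounds.* Both $(r_j)$ and $(b_j)$ sum to zero. Apply Lemma 1 to each, using $\sum_jr_j^2\le k\Lambda$ for the first and (11) and (12) for the second. We obtain

$$q^2\le\frac{N\Lambda}2,\qquad 0<\sum_jh_j^2\le k-4\sum_jb_j^2\le k\Big(1-\frac2{Nq^2}\Big). \tag{13}$$

Hence $2/N<q^2\le N\Lambda/2$, which forces $\Lambda>4/N^2$. For $k=3$ and $k=4$ this contradicts $\Lambda<1$.

*Step 4: the remaining categories.* Let $N\ge3$ and $\Delta=N^2+2N-4$, so that $\Lambda_k=2N/\Delta$. By (13),

$$\frac2N<q^2\le Q_*:=\frac{N^2}\Delta<1 .$$

By (12), $z=s_1-b_1<\frac12(q-1/q)$. Since $h_jr_j=2z+2b_j-r_j$,

$$\sum_{j\ge3}h_jr_j=2Nz-2(b_1+b_2)+2q<k\Big(q-\frac1q\Big)<0 .$$

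The Cauchy–Schwarz inequality and (13) now give

$$\sum_{j\ge3}r_j^2>\frac{k^2(q-1/q)^2}{k\{1-2/(Nq^2)\}}=\frac{k(1-q^2)^2}{q^2-2/N}.$$

Adding $r_1^2+r_2^2\ge2q^2$ yields

$$k\Lambda>F(q^2),\qquad\text{where}\qquad F(Q)=2Q+\frac{k(1-Q)^2}{Q-2/N}.$$

Let $w(Q)=(1-Q)/(Q-2/N)$, which decreases on $(2/N,Q_*]$. Then $F'=2-k(2w+w^2)$. Direct calculation gives

$$1-Q_*=\frac{2(N-2)}\Delta,\qquad Q_*-\frac2N=\frac{k(N-2)^2}{N\Delta},\qquad kw(Q_*)=\frac{2N}{N-2}>2 .$$

So $F$ decreases on $(2/N,Q_*]$, and

$$k\Lambda>F(Q_*)=\frac{2N^2+4N}\Delta=k\Lambda_k .$$

This contradicts $\Lambda\le\Lambda_k$. □

*Proof of Theorem 2, part 2:* Here $\Lambda_k<\Lambda<1$, so $N\ge3$. Let $Q=N\Lambda/2\in(Q_*,N/2)$ and $q=\sqrt Q$. Start from the scalars

$$p_1=p_2=q,\qquad p_3=\cdots=p_k=-2q/N,$$

which have mean zero and mean square $\Lambda$. In one dimension, (4) is equivalent to

$$\zeta=\frac{\sum_jp_j/(1+p_j^2)}{\sum_j1/(1+p_j^2)},\qquad a_j=a(p_j),\qquad\text{where}\quad a(p)=\frac{1+p\zeta}{1+p^2}.$$

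For our configuration this gives

$$\zeta=-\frac{2(N-2)qQ}{N^2+(N^2-2N+4)Q},\qquad a_1=\frac{N^2-2(N-2)Q}{N^2+(N^2-2N+4)Q}.$$

We have $a_1>0$ because $Q<N/2$, and $a_1<\frac12$ because $Q>Q_*$. Also $a_3>a_1$, because $2q(a_1-a_3)=k\zeta<0$.

The score of category $j$ is $a_j+s_j\xi$, where $s_j=s(p_j)$ and $s(p)=pa(p)$. For fixed $\zeta$,

$$s'(p)=\frac{2a(p)-1}{1+p^2},$$

which is negative at $p=q$. Perturb the configuration slightly to distinct points with the same mean and mean square, and with $p_1>p_2$. By continuity, $s$ is still strictly decreasing on $[p_2,p_1]$, and we still have $a_3>a_1>0$. Therefore

$$s_3<0<s_1<s_2,\qquad a_2=\frac{s_2}{p_2}>\frac{s_1}{p_1}=a_1,\qquad a_3>a_1. \tag{14}$$

Category 2 has a larger score than category 1 for all $\xi\ge0$, and category 3 has a larger score for all $\xi\le0$. So category 1 is masked.

Finally, take $X\mid Y=j\sim\mathcal N(p_j\sqrt{\theta/\Lambda},1)$. This model has signal-to-noise ratio $\theta$, and $\sqrt\rho\,T\mu_j=p_j$. □

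*Proof of Theorem 3:* Proposition 2 covers $\gamma\le\frac12$. Theorem 6, which is proved independently below, covers $\gamma=1$.

Let $\frac12<\gamma<1$. As $\theta$ ranges over $(0,\infty)$, $\Lambda$ ranges over $(0,\rho)$. By Theorem 2, masking is impossible exactly when $\rho\le\Lambda_k$. This always holds for $k=3$. For $k\ge4$, substitution in (2) turns it into

$$\gamma\le\frac{k^2-2k-4+2(k-1)(k-2)}{2(k^2-2k-4)+2(k-2)^2}=\frac{3k-8}{4k-12}=\gamma_k .$$

If $\Lambda_k<\rho<1$, run the preceding construction with mean square $\rho$, and use the resulting points as the means $\mu_j$. With variance $\sigma^2$,

$$\sqrt\rho\,T\mu_j=\Big\{\frac{\rho(1-\rho)}{\sigma^2+\rho(1-\rho)}\Big\}^{1/2}\mu_j\longrightarrow\mu_j\qquad\text{as }\sigma\to0 .$$

Hence the strict inequalities (14) hold for all small $\sigma$. □

*Proof of Theorem 4:* Let $v_j=a_jp_j-\zeta$. Equation (4) gives $p_j^\top v_j=1-a_j$, and (11) gives $\sum_j\|v_j\|^2=\sum_ja_j(1-a_j)$. Thus

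$$\sum_j(1-a_j)^2=\sum_j\big(p_j^\top v_j-\|v_j\|^2\big)\le\frac14\sum_j\|p_j\|^2\le\frac{rk\Lambda}4 .$$

By Theorem 1, each masked category contributes more than $\frac14$ to the left side. Since $k\Lambda<k\rho=k\tau/(k+\tau)<\tau$, the upper bound follows.

For the converse we may assume $\tau>2$. Let $L=\lceil\tau\rceil-1$, and choose $1<q_1<\cdots<q_L$ with $\sum_iq_i^2<\tau$. Divide the categories as evenly as possible among the coordinate axes of $\mathbb R^r$. On each axis, place $L$ of the points $p_j$ at $q_1,\ldots,q_L$. Place the others at distinct negative coordinates of size $O(1/k)$, so that the coordinates sum to zero.

Because $k\rho\to\tau$, we have $\frac1k\sum_jp_jp_j^\top\prec\rho I$ for large $k$. The configuration is then realized by $\mu_j=p_j/\sqrt\rho$ and $\Sigma=(1-\rho)(I-B)\succ0$, for which $T=I$.

By (11), $\zeta\to0$ as $k\to\infty$. So $a_j$ tends to $1/(1+q_i^2)$ at the point $q_i$, and to one at the negative points. The scores of the categories on one axis depend only on that coordinate of $\xi$. Fix $i\ge2$ and let $k$ be large. The category at $q_i$ has a smaller intercept and a smaller slope than the one at $q_1$. It has a smaller intercept and a larger slope than the negative points on its axis. It is therefore masked. This gives $r(L-1)\ge r(\tau-2)$ masked categories. □

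*Proof of Theorem 5:* Let $\rho=(\kappa-1)/(k+\kappa-1)\in(-\frac1{k-1},1)$. After a positive rescaling of the scores, the risk under (7) takes the form (9), now without constraints. The stationarity conditions are $(1-\rho)c_j=\tilde a_j$ and $S\beta_j=\tilde a_j\mu_j$. They give $\tilde a_j=(1-\rho)/(1+\rho\|m_j\|^2)$. So the scores have the same form as before, with $\zeta$ replaced by zero. For $\kappa\le1$, the proof of Proposition 2 shows that masking occurs.

Let $\kappa>1$. All $a_j=1/(1+\|p_j\|^2)$ are positive. Theorem 1 and Step 2 above use only the first equation in (4), so they hold with $\zeta=0$. If a category is masked, then $s_1=b_1$ in (12), and hence $q>1$. Lemma 1 gives $\rho>\Lambda\ge2q^2/N>2/N$.

Conversely, suppose $\rho>2/N$, so that $N\ge3$. Choose $\theta$ with $\Lambda>2/N$. The two-cluster configuration in part 2 of Theorem 2 then has $Q>1$. Hence $a_1=1/(1+Q)<\frac12$ and $a_3=1/(1+4Q/N^2)>a_1$. The same perturbation gives (14).

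For $\kappa>1$, masking is therefore impossible exactly when $\rho\le2/N$. This is equivalent to $(k-4)\kappa\le3k-4$. □

*Proof of Theorem 6:* Here $\alpha=\eta>0$. The scores (8) sum to zero, and their residuals are

$$\alpha-g_j^*(x)=\frac\alpha{1+J}\big\{1-\mu_j^\top\Sigma^{-1}(x-\mu_j)\big\}.$$

For any affine function $\psi(x)=c+\beta^\top x$,

$$\mathbb E\big[\{\alpha-g_j^*(X)\}\psi(X)\mid Y=j\big]=\frac\alpha{1+J}\{\psi(\mu_j)-\beta^\top\mu_j\}=\frac\alpha{1+J}\psi(0). \tag{15}$$

Hence the first variation of the risk vanishes along every affine perturbation $(\psi_j)$ with $\sum_j\psi_j=0$. By strict convexity, (8) is the minimizer. Taking $\psi=\alpha-g_j^*$ in (15) and averaging over $j$ gives $\mathcal E(g^*)=\alpha^2/(1+J)$. It follows that

$$\frac{\alpha g_j^*(2x)}{2\mathcal E(g^*)}=\mu_j^\top\Sigma^{-1}x-\frac12\mu_j^\top\Sigma^{-1}\mu_j+\frac J2 .$$

Up to a common constant, these are the LDA scores. For Gaussian categories, their softmax is the vector of conditional probabilities. Category $j$ is the unique LDA maximizer at $x=\mu_j$, so it is the unique maximizer of $g^*$ at $2\mu_j$. □

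*Proof of Theorem 7:* Take $\Sigma=I_2$ and $\mu_j=\epsilon\nu_j$, with $\nu_1=(1,1)^\top$ and $\nu_2=(0,1)^\top$. Let $\nu_3,\ldots,\nu_k$ be distinct points near $-(1,2)^\top/N$ such that $\sum_j\nu_j=0$. Write $B_0=\frac1k\sum_j\nu_j\nu_j^\top$. Its off-diagonal entry $(B_0)_{21}$ can be made arbitrarily close to $1/N$. Since $\rho\ge-1/(N+1)$, we can arrange that $(B_0)_{21}+\rho>0$.

The midpoint of $\mu_1$ and $\mu_2$ is strictly closer to these two means than to any other. So the Bayes boundary between categories 1 and 2 contains a vertical segment. In any affine rule that agrees with the Bayes rule almost everywhere, the first two scores must coincide on this segment. Their slopes must then have the same second coordinate.

By Proposition 1, the difference between the slopes of $g_1^*$ and $g_2^*$ is a positive multiple of $S^{-1}(a_1\mu_1-a_2\mu_2)$. As $\epsilon\to0$, equation (3) and $\sum_lm_l=0$ give

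$$a_j=1-\rho(1-\rho)\epsilon^2\|\nu_j\|^2+O(\epsilon^4),\qquad S^{-1}=I-(1-\rho)\epsilon^2B_0+O(\epsilon^4).$$

The second coordinate of $S^{-1}(a_1\mu_1-a_2\mu_2)$ is therefore

$$-(1-\rho)\{(B_0)_{21}+\rho\}\epsilon^3+O(\epsilon^5),$$

which is nonzero for small $\epsilon>0$. □

## References

[1] R. A. Fisher, "The use of multiple measurements in taxonomic problems," *Ann. Eugenics*, vol. 7, pp. 179–188, 1936.

[2] T. Hastie, R. Tibshirani, and J. Friedman, *The Elements of Statistical Learning*, 2nd ed. New York, NY, USA: Springer, 2009.

[3] T. Hastie, R. Tibshirani, and A. Buja, "Flexible discriminant analysis by optimal scoring," *J. Amer. Statist. Assoc.*, vol. 89, no. 428, pp. 1255–1270, 1994.

[4] C. Zhang and H. Fu, "Masking effects on linear regression in multi-class classification," *Statist. Probab. Lett.*, vol. 76, 2006.

[5] X. Bing, B. Li, and M. Wegkamp, "A new regression lens on multi-class classification," arXiv:2402.14260, version of Apr. 2026.

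[6] C. Thrampoulidis, S. Oymak, and M. Soltanolkotabi, "Theoretical insights into multiclass classification: A high-dimensional asymptotic view," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[7] A. Beck, Y. Bar-Sinai, and N. Levi, "The implicit bias of logit regularization," arXiv:2602.12039, 2026.

[8] A. Grivas, N. Bogoychev, and A. Lopez, "Low-rank softmax can have unargmaxable classes in theory but rarely in practice," in *Proc. Annu. Meeting Assoc. Comput. Linguistics*, 2022.

[9] S. Y. Park, Y. Liu, D. Liu, and P. Scholl, "Multicategory composite least squares classifiers," *Stat. Anal. Data Mining*, vol. 3, no. 4, pp. 272–286, 2010.

[10] S. Fu, P. Chen, and Z. Ye, "Simplex-based proximal multicategory support vector machine," *IEEE Trans. Inf. Theory*, 2023, doi: 10.1109/TIT.2022.3222266.

[11] Y. Tang and H. H. Zhang, "Multiclass proximal support vector machines," *J. Comput. Graph. Statist.*, vol. 15, no. 2, pp. 339–355, 2006.

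[12] Y. Mroueh, T. Poggio, L. Rosasco, and J.-J. Slotine, "Multiclass learning with simplex coding," in *Proc. Adv. Neural Inf. Process. Syst.*, 2012, pp. 2789–2797.

[13] H. Zou, J. Zhu, and T. Hastie, "New multicategory boosting algorithms based on multicategory Fisher-consistent losses," *Ann. Appl. Statist.*, vol. 2, no. 4, pp. 1290–1306, 2008.

[14] A. Demirkaya, J. Chen, and S. Oymak, "Exploring the role of loss functions in multiclass classification," in *Proc. Annu. Conf. Inf. Sci. Syst.*, 2020.

[15] L. Hui and M. Belkin, "Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks," in *Proc. Int. Conf. Learn. Represent.*, 2021.

[16] K. Q. Brown, "Voronoi diagrams from convex hulls," *Inf. Process. Lett.*, vol. 9, no. 5, pp. 223–228, 1979.
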